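\documentclass[preprint,amsmath,amssymb]{revtex4}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\stmt}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\pf}[1]{\smallskip\noindent\textit{#1.}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Noise-induced phase synchronization at typical frequencies\\
for limit cycles under weak bounded noise with arbitrarily slow mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the synchronization of uncoupled limit cycle oscillators by a
weak common input requires no rate of mixing. The oscillator is any smooth,
linearly stable limit cycle in finite dimension, embedded in a family along
which its frequency varies. The input is any bounded stationary ergodic
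process whose part predictable from the remote past has a singular spectrum,
so that long memory and periodic components are allowed. The following holds
for all frequencies in a compact range, outside a set whose measure tends to
zero with the input amplitude. The Lyapunov exponent is given to leading
order by the spectral density of the input at the harmonics of the
oscillator, and phase differences diffuse as they would under white noise.
If the excited harmonics have greatest common divisor one, almost all states
near the cycle converge to a single trajectory. The main tool is a
deterministic inequality that bounds the effect of a signal at most
frequencies by its energy alone.
\end{abstract}

\maketitle

Oscillators that do not interact can still keep time together if they
receive the same irregular signal. A cortical neuron repeats its spike times
when a fluctuating current is replayed \cite{mainen}, separated animal
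populations rise and fall with the weather they share \cite{grenfell}, and a
laser responds reproducibly to a repeated noisy drive \cite{uchida}. Natural
signals are seldom white, Gaussian or Markovian. Their correlations may
decay very slowly, and they often contain rhythms as well as noise.

The theory of this effect goes back to Pikovsky \cite{pikovsky}. Teramae and
Tanaka \cite{tt} showed by phase reduction that weak Gaussian white noise
gives a negative Lyapunov exponent to every oscillator with a smooth,
nonconstant phase sensitivity, and they computed the exponent; see also
Ref.~\cite{gp}. Later work described phase differences and clusters
\cite{nak} and treated telegraph signals \cite{nagai}. For colored noise, a
formal expansion expresses the exponent through the power spectrum
\cite{gtne}. The rigorous results assume much more about the input than its
spectrum. The basic synchronization theorems concern independent random maps
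\cite{iid}, and recent work reaches fractional Brownian noise \cite{fbm}.
Diffusion limits are proved under quantitative mixing conditions
\cite{khas}. The proofs known to us of the weak-noise formula for the
exponent use the Markov property or a rate of mixing, even for linear
oscillators \cite{pf}.

This leaves open whether the mechanism is as insensitive to the noise as it
is to the oscillator. The difficulty is one of time scales. An input of
amplitude $\eps$ acts over times of order $\eps^{-2}$, during which its
$L^1$ norm is of order $\eps^{-1}$ and only its $L^2$ norm stays bounded.
Gronwall's inequality therefore does not let us discard a small but slowly
decorrelating part of the input. We show that this part can be discarded at
most frequencies, by comparing oscillators of different frequencies. For
bounded inputs satisfying condition (A) below, we obtain in this way the
formula for the exponent, the diffusion limit, and a bound on the number of
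clusters. The results hold near the cycle of the full system, outside a set
of frequencies whose measure vanishes as $\eps\to0$. The formula itself is
that of Refs.~\cite{tt,gtne}. What is new is its validity, and that of the
synchronization it predicts, with no rate of mixing.

We consider copies of the system
\begin{equation}
 \dot X=F_\omega(X)+\eps\,G_\omega(X)\,\xi(t),\qquad X\in\R^d,\quad
 \xi(t)\in\R^p,
 \label{eq:model}
\end{equation}
all driven by the same input. The functions $F$ and $G$ are $C^\infty$ in
$(\omega,X)$. For $\omega$ in an open interval of positive numbers,
$F_\omega$ has a linearly stable limit cycle of frequency $\omega$, which
depends smoothly on $\omega$. Any parameter that changes the frequency at a
nonzero rate, such as a bias current or the overall time scale, gives such a
family. We fix a compact interval $\Lambda$ of frequencies and a compact
interval $\Lambda'$ of frequencies containing $\Lambda$ in its interior. Let
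$\phi\in\T=\R/2\pi\mathbb Z$ be the asymptotic phase, and let
$Z(\phi)=\sum_k\hat Z_ke^{ik\phi}$ be the value of
$G_\omega^{\mathsf T}\nabla\phi$ on the cycle. The dependence on $\omega$ is
usually not shown. A prime on a function denotes $\partial_\phi$, the
bracket $\langle\cdot\rangle$ is the mean over $\T$, and $|E|$ is the
Lebesgue measure of a set $E$.

The input is a bounded, measurable, stationary and ergodic process. We
realize it on its path space $(\Omega,\PP)$, with shifts $\theta_t$, and
write $y(t)=y\circ\theta_t$ for any random variable $y$. Let $\F_t$ be
generated by the input up to time $t$, let $\E_t=\E[\,\cdot\,|\F_t]$, and let
$\F_{-\infty}=\bigcap_t\F_t$ be the remote past. Our only further assumption
is the following.

\medskip\noindent
(A) \textit{The predictable part $\xi^{\rm p}(t)=\E[\xi(t)|\F_{-\infty}]$
has a singular spectral measure.}
\medskip

Condition (A) holds whenever the remote past is trivial. This includes every
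strongly mixing process, however slow the mixing, and every bounded function
of the current value of a purely nondeterministic Gaussian process, however
long its memory. It still holds if an independent periodic or quasiperiodic
signal is added to such a process.

Write $\E\,\xi(t)\xi(0)^{\mathsf T}=(2\pi)^{-1}\int e^{i\nu t}\Sigma(d\nu)$,
and let $S(\nu)$ be the density of the absolutely continuous part of
$\Sigma$. Define
\begin{equation}
 c_k=\hat Z_k^{*}S(k\omega)\hat Z_k,\qquad
 c(\psi)=\sum_{k\ne0}c_ke^{ik\psi},\qquad
 \Gamma(\omega)=\frac12\sum_{k\neq0}k^2c_k .
 \label{eq:gamma}
\end{equation}
Since $S$ is integrable and $Z$ is smooth, $\Gamma$ is integrable on
$\Lambda$. Where $\Gamma(\omega)>0$, let $q(\omega)$ be the greatest common
divisor of the $k\geq1$ with $c_k>0$.

\stmt{Theorem 1} \textit{In this setting, assume} (A). \textit{The cycle has
a neighborhood $\mathcal U$, independent of $\eps$, with the following
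property. Let $\beta>0$. For all $\omega\in\Lambda$ with $\Gamma(\omega)>0$,
outside a nonrandom set whose measure tends to zero as $\eps\to0$, there is
an integer $1\le n\le q(\omega)$ such that almost surely:}

(i) \textit{apart from $n$ hypersurfaces, the initial states in $\mathcal U$
fall into $n$ classes, and any two solutions of Eq.~(\ref{eq:model}) in one
class converge to each other exponentially;}

(ii) \textit{the largest Lyapunov exponent $\lambda$ of each of these
solutions satisfies}
\begin{equation}
 |\lambda+\eps^2\Gamma(\omega)|\le\beta\eps^2 .
 \label{eq:main}
\end{equation}

\stmt{Theorem 2} \textit{In the same setting, assume} (A). \textit{Start
finitely many oscillators at nonrandom points of $\mathcal U$ with phases
$x_1,x_2,\dots$. As $\eps\to0$, the finite-dimensional distributions of
their phase differences at times $\tau/\eps^2$ converge, in measure with
respect to $\omega\in\Lambda$, to those of the differences
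$y_a(\tau)-y_b(\tau)$. Here $y$ is the driftless diffusion with
$y_a(0)=x_a$ and covariance matrix $c(y_a-y_b)$.}
\medskip

Setting $S=2D$ formally gives $\Gamma=\langle Z'DZ'\rangle$, the expression
of Teramae and Tanaka. When $q=1$, Theorem 1 asserts in-phase
synchronization of almost all states in $\mathcal U$. For a scalar input
this condition is easy to check. If $\xi\ne\xi^{\rm p}$, then
$\xi-\xi^{\rm p}$ is adapted and orthogonal to $L^2(\F_{-\infty})$, so it is
linearly regular and $S>0$ almost everywhere \cite{rozanov}. Hence
$\Gamma>0$ and $q=1$ at almost every $\omega$ for which $Z$ has least period
$2\pi$.

The proofs begin with an exact phase reduction. Near the cycle we use
coordinates $(\phi,R)$, with $R\in\R^{d-1}$ vanishing on the cycle. Then
$\dot\phi=\omega+\eps Z(\phi,R)\cdot\xi$, with $Z(\phi,0)=Z(\phi)$. We use
the persistence theorem for normally attracting manifolds and their stable
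foliations \cite{nhim} in the following form. There are a tube $\mathcal U$
and a constant $\kappa>0$ such that, for small $\eps$, for
$\omega\in\Lambda'$, and uniformly over input paths with a given bound:

(a) The tube is forward invariant. The solutions that stay in it for all
$t\in\R$ form a graph $R=R_*(t,\phi)$. The function $R_*$ is bounded in
$C^3$ with respect to $(\phi,\omega,\eps)$, vanishes at $\eps=0$, and depends
only on the input before time $t$.

(b) Every solution in the tube approaches a unique companion solution on the
graph at rate $Ce^{-\kappa t}$. Its largest Lyapunov exponent is that of the
companion along the graph. The initial states with a given companion form a
hypersurface.

No regularity in $t$ is needed here, since the graph transform is applied to
the time-one maps, with $\omega$ and $\eps$ as additional constant
variables. On the graph,
\begin{equation}
 \dot\phi=v(t,\phi)=\omega+\eps Z(\phi)\cdot\xi(t)+\eps^2h(t,\phi),
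 \label{eq:phase}
\end{equation}
where $h=\eps^{-1}[Z(\phi,R_*)-Z(\phi,0)]\cdot\xi$ is stationary, adapted, and
bounded in $C^2$ with respect to $(\phi,\omega,\eps)$. From now on we study
Eq.~(\ref{eq:phase}). We write $\phi_t=\Phi_t(\phi_0)$ for its solutions,
lifted to $\R$ when convenient. Constants $C$ depend only on the family, the
two intervals and the bound on $\xi$.

The next lemma is the central estimate. It holds for each input path
separately. For a probability density $\rho$, normalized by
$\langle\rho\rangle=1$, put $\Ent\,\rho=\langle\rho\log\rho\rangle$. For an
$\R^p$-valued smooth function $P(\omega,\phi)$, put
$\|P\|_*=\max_{r\le2}\sup|\partial_\omega^rP|$, the supremum being over
$\Lambda'\times\T$.

\stmt{Lemma 1} \textit{Let $\rho_t^\omega$, $\omega\in\Lambda'$,
$0\le t\le T$, be a bounded measurable family of probability densities, each
transported by Eq.~(\ref{eq:phase}). Let $\mathcal E$ be the value of
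$\int_{\Lambda'}\Ent\,\rho^\omega_t\,d\omega$ at either $t=0$ or $t=T$. If
$\eps$ is small and $\langle P\rangle=0$, then for every $\eta\in L^2(0,T)$
and $\beta>0$,}
\begin{equation}
 \Big|\Big\{\omega\in\Lambda:\Big|\int_0^T\langle P\rho_t^\omega\rangle
 \cdot\eta(t)\,dt\Big|>\beta\Big\}\Big|
 \le\frac C\beta\,\|P\|_*\,\|\eta\|_{L^2(0,T)}\,(\mathcal E+\eps^2T)^{1/2}.
 \label{eq:key}
\end{equation}

\pf{Proof} Let $\chi^\sharp(\omega)=\pi^{-1}\,{\rm p.v.}\!\int
\chi(\tilde\omega)(\omega-\tilde\omega)^{-1}d\tilde\omega$ be the Hilbert
transform. Fix a Lipschitz function $\chi_0$ with
$1_\Lambda\le\chi_0\le1_{\Lambda'}$. Call a real function $\chi$
\textit{admissible} if $|\chi|\le\chi_0$ and $|\chi^\sharp|\le1$. We need
three facts. First, $\chi_0/C$ is admissible. Second, if $\chi$ is
admissible then so is $\chi\chi^\sharp$, because
$(\chi\chi^\sharp)^\sharp=[(\chi^\sharp)^2-\chi^2]/2$. Third, if $\varphi$
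has supremum norm and Lipschitz constant at most one, then $\varphi\chi/C$ is
admissible, because $(\varphi\chi)^\sharp-\varphi\chi^\sharp$ is an integral
of $\chi$ against a bounded kernel.

Put $f=\rho-1$ and $Q_\chi(t,\phi)=\int\chi(\omega)f^\omega_t(\phi)\,d\omega$.
Let $M^2$ be the supremum of $\int_0^T\langle Q_\chi^2\rangle dt$ over
admissible $\chi$. It is finite because the densities are bounded. Taylor's
formula writes $P$ as a superposition of the Lipschitz functions $1$,
$\omega$ and $(\omega-a)_+$, with coefficients independent of $\omega$. The
third fact and the Cauchy--Schwarz inequality then give, for admissible
$\chi$ and any smooth $P$,
\begin{equation}
 \Big|\int\chi(\omega)\int_0^T\langle Pf\rangle\cdot\eta\,dt\,d\omega\Big|
 \le C\|P\|_*\|\eta\|_{L^2(0,T)}M .
 \label{eq:dual}
\end{equation}

To bound $M$, compare two frequencies, and mark the quantities at the second
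by a tilde. Let $u$ be the primitive of $f$ in $\phi$ with zero mean. The
continuity equation reads $\partial_tu=\langle v\rho\rangle-v\rho$, and an
integration by parts gives
\begin{equation}
 \frac d{dt}\langle u\tilde f\rangle
 =\langle vf\rangle-\langle\tilde v\tilde f\rangle
 -\langle(v-\tilde v)(f+\tilde f+f\tilde f)\rangle .
 \label{eq:wronski}
\end{equation}
The integrated form of this identity extends from smooth to bounded
densities by approximation. Write
$(v-\tilde v)/(\omega-\tilde\omega)=1+\eps V_1\cdot\xi+\eps^2V_2$, where $V_1$
is smooth in $(\omega,\tilde\omega,\phi)$ and $V_2$ is bounded. With
$\sigma=\int_0^T\langle vf\rangle dt$, we obtain
\begin{eqnarray}
 \int_0^T\langle f\tilde f\rangle dt
 &=&\frac{\sigma-\tilde\sigma}{\omega-\tilde\omega}
 -\frac{[\langle u\tilde f\rangle]_0^T}{\omega-\tilde\omega}
 -\eps\int_0^T\langle V_1(f+\tilde f+f\tilde f)\rangle\cdot\xi\,dt\nonumber\\
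 &&{}-\eps^2\int_0^T\langle V_2(\rho\tilde\rho-1)\rangle dt .
 \label{eq:four}
\end{eqnarray}
Multiply by $\chi(\omega)\chi(\tilde\omega)$, with $\chi$ admissible, and
integrate as a principal value. The left side becomes
$\int_0^T\langle Q_\chi^2\rangle dt$. We estimate the four terms on the
right.

The first becomes $2\pi\int\sigma\chi\chi^\sharp d\omega$. Since
$\sigma=\eps\int_0^T\langle Zf\rangle\cdot\xi\,dt+O(\eps^2T)$ and
$\chi\chi^\sharp$ is admissible, Eq.~(\ref{eq:dual}) bounds it by
$C\eps\sqrt T M+C\eps^2T$.

For the second, write
$\langle u\tilde f\rangle=\sum_{k\ne0}\hat\rho_k(\omega)
\overline{\hat\rho_k(\tilde\omega)}/(ik)$. The Hilbert transform is an
isometry of $L^2$, so each endpoint contributes at most
$2\pi\int\chi_0\sum_{k\ge1}k^{-1}|\hat\rho_k|^2d\omega$. The Lebedev--Milin
inequality \cite{lm} states that
$\log\langle e^W\rangle\le\sum_{k\ge1}k|\hat W_k|^2$ for real $W$ with zero
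mean. Insert $\hat W_k=\hat\rho_k/|k|$ into
$\langle W\rho\rangle\le\Ent\,\rho+\log\langle e^W\rangle$. This gives
$\sum_{k\ge1}k^{-1}|\hat\rho_k|^2\le\Ent\,\rho$. Moreover,
\[
 \Ent\,\rho_T-\Ent\,\rho_0=-\int_0^T\langle v'\rho\rangle dt
 =-\eps\int_0^T\langle Z'f\rangle\cdot\xi\,dt+O(\eps^2T).
\]
By Eq.~(\ref{eq:dual}) with $\chi_0$, the second term is therefore at most
$C(\mathcal E+\eps\sqrt TM+\eps^2T)$.

In the third term, apply Taylor's formula to $V_1$ in both frequencies. This
gives the bound $C\eps(\sqrt TM+M^2)$. In the fourth, use
$\rho\tilde\rho\ge0$ to replace $\chi$ by $\chi_0$ and $V_2$ by a constant.
This gives $C\eps^2(T+M^2)$. Altogether
$M^2\le C(\mathcal E+\eps^2T+\eps\sqrt TM+\eps M^2)$, and so, for small
$\eps$,
\begin{equation}
 M^2\le C(\mathcal E+\eps^2T).
 \label{eq:M}
\end{equation}

It remains to choose $\chi$. For a measurable $E\subset\Lambda$ we use
Pommerenke's function \cite{pommerenke},
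\[
 \tan\Big(\frac i4\int_E\frac{dx}{z-x}\Big),\qquad{\rm Im}\,z>0 .
\]
The argument of the tangent has real part in $[0,\pi/4]$, with boundary
values $(\pi/4)1_E$. Hence the function is bounded by one, and it behaves as
$i|E|/(4z)$ at infinity. Its boundary values are $\chi+i\chi^\sharp$, with
$0\le\chi\le1_E$ and $\int\chi=\pi|E|/4$. This $\chi$ is admissible. Take
for $E$ the set where the integral in Eq.~(\ref{eq:key}) exceeds $\beta$,
and then the set where it is below $-\beta$. Equations (\ref{eq:dual}) and
(\ref{eq:M}) give the claim. \done

The lemma has a counterpart for infinite times. By an \textit{invariant
measure} we mean a probability measure $\mu$ on $\Omega\times\T$, with
marginal $\PP$, that is preserved by $(\theta_t,\Phi_t)$. Such measures
exist and are mixtures of ergodic ones. The exponent of $\mu$ is
$\lambda(\mu)=\int v'(0,\phi)\,d\mu$.

\stmt{Lemma 2} \textit{If $\eps$ is small, $\langle P\rangle=0$ and
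$\eta\in L^2(\PP)$, then}
\begin{equation}
 \Big|\Big\{\omega\in\Lambda:\sup_\mu\Big|\int P\cdot\eta\,d\mu\Big|
 >\beta\eps\Big\}\Big|\le\frac C\beta\,\|P\|_*\,\|\eta\|_{L^2(\PP)},
 \label{eq:stat}
\end{equation}
\textit{where the supremum is over the invariant measures at frequency
$\omega$.}

\pf{Proof} It is enough to consider ergodic measures. The set in
Eq.~(\ref{eq:stat}) is the projection of a Borel set of pairs
$(\omega,\mu)$. It is therefore Lebesgue measurable, and the Jankov--von
Neumann theorem gives on it a measurable choice of ergodic measures
$\mu^\omega$ for which the integral exceeds $\beta\eps$ in modulus.

Consider first the part of the set where $\lambda(\mu^\omega)\le0$. By
Fubini's theorem, for almost every input we can measurably choose points
$x^\omega$ that are Birkhoff typical for $\mu^\omega$, for almost every
$\omega$. Let $\rho_0^\omega$ be uniform on the arc of radius $e^{-\eps^2T}$
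about $x^\omega$, and let $\rho_0^\omega=1$ at the other frequencies. Then
$\mathcal E\le C(1+\eps^2T)$. As long as the image of the arc has radius
below $e^{-\eps^2T/2}$, we have on the arc
$\log\Phi_t'\le o(T)+CTe^{-\eps^2T/2}$ for $t\le T$. For large $T$ the radius
therefore stays below this value throughout $[0,T]$. Consequently
\[
 \frac1T\int_0^T\langle P\rho_t^\omega\rangle\cdot\eta(t)\,dt\to
 \int P\cdot\eta\,d\mu^\omega,\qquad
 \frac1T\|\eta\|_{L^2(0,T)}^2\to\E|\eta|^2 .
\]
Apply Lemma 1 at level $\beta\eps T$, let $T\to\infty$, and use Fatou's
lemma. Where $\lambda(\mu^\omega)>0$, argue in the same way on $[-T,0]$,
prescribing the density at the final time. \done

We now split the input into a tractable part and a remainder of small
variance. The decomposition is Gordin's, in the frequency-dependent form
used by Peligrad and Wu \cite{pw}. By (A) there are symmetric compact null
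sets $K_L$, $L=1,2,\dots$, such that the spectral projections $\Pi_L$ of the
shift onto $K_L$ satisfy $\Pi_L\xi^{\rm p}(0)\to\xi^{\rm p}(0)$ in $L^2$. Put
\begin{equation}
 \eta=\eta^{\rm r}+\Pi_L\xi^{\rm p}(0),\qquad
 \eta^{\rm r}=\xi(0)-\E_{-L}\xi(0),\qquad
 Z_L=\sum_{0<|k|\le L}\hat Z_ke^{ik\phi}.
\end{equation}
By reverse martingale convergence, $\eta\to\xi(0)$ in $L^2$ as $L\to\infty$.
For $\nu\notin K_L$ define
\[
 \zeta_\nu=\lim_{y\downarrow0}\int_0^\infty e^{(i\nu-y)s}\,\E_0\eta(s)\,ds,
 \qquad
 m_\nu=\int_0^{L+1}e^{i\nu s}(\E_1-\E_0)\eta^{\rm r}(s)\,ds .
\]
The limit exists in $L^2$. Indeed, $\E_0\eta^{\rm r}(s)=0$ for $s\ge L$,
while the other part of $\eta$ is $\F_{-\infty}$-measurable and has no
spectrum near $-\nu$. The variable $m_\nu$ is $\F_1$-measurable and bounded
by $CL$, and $\E_0m_\nu=0$. By construction,
\begin{equation}
 \int_0^1e^{i\nu s}\eta(s)\,ds=m_\nu+\zeta_\nu(0)-e^{i\nu}\zeta_\nu(1).
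 \label{eq:gordin}
\end{equation}
For almost every $\omega$ we can thus define the real random functions
\[
 m(t,\phi)=\sum_{0<|k|\le L}\hat Z_k\cdot m_{k\omega}(t)\,e^{ik\phi},\qquad
 U(t,\phi)=\sum_{0<|k|\le L}\hat Z_k\cdot\zeta_{k\omega}(t)\,e^{ik\phi}.
\]
We omit the time argument when it is zero. For $0\le t\le1$ we have
$\phi_t=\phi_0+\omega t+\eps\int_0^tZ(\phi_0+\omega s)\cdot\xi(s)ds
+O(\eps^2)$. Taylor's formula and Eq.~(\ref{eq:gordin}) give, for the
derivatives of order $r=0,1$,
\begin{equation}
 \int_0^1Z_L^{(r)}(\phi_t)\cdot\eta(t)\,dt
 =m^{(r)}(\phi_0)+U^{(r)}(0,\phi_0)-U^{(r)}(1,\phi_1)
 +\eps Y_r(\phi_0)+O(\eps^2),
 \label{eq:step}
\end{equation}
where
\[
 Y_r(\phi)=\int_0^1Z(\phi+\omega s)\cdot\xi(s)
 \Big[\int_s^1Z_L^{(r+1)}(\phi+\omega t)\cdot\eta(t)\,dt
 +U^{(r+1)}(1,\phi+\omega)\Big]ds .
\]
For fixed $L$ and $\omega$, the constant in $O(\eps^2)$ is an integrable
random variable that does not depend on $\phi_0$.

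\stmt{Lemma 3} \textit{As $L\to\infty$, the following limits hold in measure
on $\Lambda$, the first uniformly in $\psi$:}
\begin{equation}
 \E\langle m(\cdot)\,m(\cdot+\psi)\rangle\to c(\psi),\qquad
 \E\langle m'^2\rangle\to2\Gamma,\qquad
 \E\langle Y_1\rangle\to-\Gamma .
 \label{eq:coeff}
\end{equation}

\pf{Proof} The covariance of $\eta^{\rm r}$ has compact support, so
$\eta^{\rm r}$ has a continuous spectral density $S_L$. Equation
(\ref{eq:gordin}) holds for $\eta^{\rm r}$ alone, with the same $m_\nu$.
Summing it over many unit intervals and comparing variances gives
$\E|\hat Z_k\cdot m_{k\omega}|^2=\hat Z_k^*S_L(k\omega)\hat Z_k$. Convergence
in $L^2$ implies convergence of spectral measures in total variation. Thus
$\xi-\xi^{\rm p}$ has a spectral density, the limit of $S_L$ in $L^1$. This
process is orthogonal to $\xi^{\rm p}$, so by (A) its density is $S$. The
first two limits follow from the rapid decay of $\hat Z_k$.

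The conditional expectation, given $\F_s$, of the square bracket in $Y_1$ is
$U''(s,\phi+\omega s)$. Hence
\[
 \E\langle Y_1\rangle=-\sum_{0<|k|\le L}k^2\,
 \hat Z_k^{\mathsf T}\,\E[\zeta_{k\omega}\,\xi(0)^{\mathsf T}]\,
 \overline{\hat Z_k}.
\]
The matrix $\E[\zeta_\nu\xi(0)^{\mathsf T}]$ is the boundary value at $z=\nu$
of $\int_0^\infty e^{izs}\E[\eta(s)\xi(0)^{\mathsf T}]ds$. This is the Cauchy
transform of a measure that tends to $\Sigma$ in total variation.
Kolmogorov's inequality \cite{garnett} says that the boundary values of the
Cauchy transform of a measure of total variation $\delta$ exceed $\beta$ in
modulus on a set of measure at most $C\delta/\beta$. Apply it to the $k$th
term at level $\beta/k^2$. By the rapid decay of $\hat Z_k$, the sum converges
in measure to the full sum formed with $\Sigma$. In that sum the terms $k$ and
$-k$ are complex conjugates, and by Fatou's theorem on Poisson integrals the
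real part of the $k$th term is $k^2c_k/2$. \done

We also need the fact that the phase is equidistributed. All but countably
many of the maps $\theta_t$ are ergodic, and we choose the unit of time so
that $\theta_1$ is. Let $Y(\phi,\psi)$ be a random continuous function on
$\T\times[-4\pi,4\pi]$ with integrable supremum, and put
$\bar Y(\psi)=\E\langle Y(\cdot,\psi)\rangle$. For all but countably many
$\omega$,
\begin{equation}
 \E\sup\Big|\frac1T\sum_{j=0}^{T-1}
 \big[Y(j,\phi_j,\psi_j)-\bar Y(\psi_j)\big]\Big|\to0
 \qquad(\eps\to0,\ T\to\infty).
 \label{eq:equi}
\end{equation}
The supremum is over all solutions $\phi$, and all differences $\psi$ of two
solutions with $|\psi_0|\le4\pi$. To prove this it suffices, by density, to
take $Y=ye^{ik\phi}w(\psi)$ with $y$ bounded. Cut the sum into blocks of a
fixed length $J$. On each block, $\phi_j-j\omega$ and $\psi_j$ vary by
$O(\eps J)$. By the mean ergodic theorem,
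$J^{-1}\sum_{j<J}e^{ik\omega j}y(j)$ tends in $L^2$ to $\E y$ if $k=0$. It
tends to zero if $k\neq0$ and $e^{ik\omega}$ is not one of the countably many
eigenvalues of $\theta_1$. This proves Eq.~(\ref{eq:equi}). In particular,
the mean of $Y-\bar Y$ tends to zero uniformly over stationary choices of the
solutions.

The following notation keeps track of the two limits. A quantity depending
on $(L,\eps,\omega,\xi)$ is \textit{negligible}, written $o_*(1)$, if for
every $\beta>0$
\[
 \lim_{L\to\infty}\limsup_{\eps\to0}\int_\Lambda
 \PP\big(|\cdot|>\beta\big)\,d\omega=0 .
\]
Multiplication by an almost everywhere finite function of $\omega$ preserves
this property. A negligible quantity that does not depend on $L$ tends to
zero in measure as $\eps\to0$.

We can now evaluate the exponent. For an invariant measure $\mu$,
\[
 \eps^{-2}\lambda(\mu)=\eps^{-1}\int Z'\cdot\xi(0)\,d\mu+\int h'\,d\mu .
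\]
The last term tends to zero by Eq.~(\ref{eq:equi}), since
$\langle h'\rangle=0$ and $h'$ converges uniformly as $\eps\to0$. Next,
$Z'\cdot\xi(0)-Z_L'\cdot\eta=(Z-Z_L)'\cdot\xi(0)+Z_L'\cdot(\xi(0)-\eta)$. By
Lemma 2, the integral of this difference is negligible even after division
by $\eps$. Finally, integrate Eq.~(\ref{eq:step}) with $r=1$ against $\mu$.
The terms with $U'$ cancel, and Eqs.~(\ref{eq:coeff}) and (\ref{eq:equi})
give
\begin{equation}
 \eps^{-2}\lambda(\mu)=\eps^{-1}\int m'\,d\mu-\Gamma+o_*(1),
 \label{eq:lam}
\end{equation}
uniformly in $\mu$. The remaining integral need not vanish, because under
$\mu$ the phase may anticipate the input. We control it by the conditional
mutual information $I(\mu)=I(\phi_0;\F_1|\F_0)$. The next bound is the
one-dimensional case of the entropy inequality of Ledrappier, Baxendale,
Crauel, and Avila and Viana \cite{entropy}. We include a proof.

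\stmt{Lemma 4} \textit{$I(\mu)$ is at most the average of $\max(\lambda,0)$
over the ergodic components of $\mu$. If no component has a positive
exponent, the conditional law of $\phi_0$ given the input is
$\F_0$-measurable.}

\pf{Proof} Given $\F_j$, the phases $\phi_0$ and $\phi_j$ determine each
other. The chain rule and invariance therefore give
$I(\phi_0;\F_j|\F_0)=jI(\mu)$. Partition $\T$ into $2^l$ equal arcs, and let
$[\phi]$ be the arc containing $\phi$. With $H$ denoting Shannon entropy,
invariance gives
\[
 I([\phi_0];\F_j|\F_0)=H([\phi_j]\,|\,\F_j)-H([\phi_0]\,|\,\F_j)
 \le H([\phi_j]\,|\,[\phi_0],\F_j).
\]
The image of an arc meets at most $2+\sup\Phi_j'$ arcs, the supremum being
over that arc. Letting $l\to\infty$, we get
$jI(\mu)\le\int\log(2+\Phi_j')\,d\mu$. Divide by $j$ and use Birkhoff's
theorem. If $I(\mu)=0$, then $\phi_0$ is conditionally independent of every
$\F_j$ given $\F_0$, which is the second claim. \done

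Let $\Theta(\phi)$ be bounded and $\F_1$-measurable, with
$\E_0\Theta(\phi)=0$ for each fixed $\phi$. The variational inequality for
relative entropy gives
\begin{equation}
 \eps\int\Theta\,d\mu\le I(\mu)+\int\log\E_0e^{\eps\Theta}\,d\mu
 \le I(\mu)+\frac{\eps^2}2\int\E_0[\Theta^2]\,d\mu+O(\eps^3).
 \label{eq:dv}
\end{equation}
Here $\E_0$ is taken at fixed $\phi$, and the last constant depends only on
$\sup|\Theta|$.

\stmt{Lemma 5} \textit{As $\eps\to0$, the supremum of
$\big|\eps^{-2}|\lambda(\mu)|-\Gamma\big|$ over the ergodic invariant
measures tends to zero in measure on $\Lambda$.}

\pf{Proof} Put $x=\eps^{-2}\lambda(\mu)$, and take $\Theta=\alpha m'$ for a
fixed real $\alpha$. Lemmas 3 and 4 and
Eqs.~(\ref{eq:equi})--(\ref{eq:dv}) give
\[
 \alpha(x+\Gamma)\le\max(x,0)+\alpha^2\Gamma+o_*(1),
\]
uniformly in $\mu$. If $x\le0$, the choices $\alpha=\pm\beta$ give
$|x+\Gamma|\le\beta\Gamma+o_*(1)$. If $x>0$, the choices $\alpha=1\pm\beta$
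give $|x-\Gamma|\le\beta\Gamma+o_*(1)$. Since $\beta>0$ is arbitrary, the
lemma follows. \done

The exponent describes only nearby oscillators. To follow oscillators at a
finite distance, we show that each phase is close to a martingale, up to a
motion shared by all. Let the initial phase $x=\phi_0$ depend measurably on
$\eps$, $\omega$, $\F_0$, and possibly on independent extra randomness, which
we then include in $\F_0$. For $\tau>0$ put
\[
 T=\lfloor\tau/\eps^2\rfloor,\qquad
 N_T(x)=\eps\sum_{j=0}^{T-1}m(j,\Phi_j(x)).
\]
This is a martingale in $T$. By Eqs.~(\ref{eq:coeff}) and (\ref{eq:equi}),
the quadratic covariation for two such initial phases is
\begin{equation}
 [N(x),N(\tilde x)]_T=\eps^2\sum_{j=0}^{T-1}
 c\big(\Phi_j(x)-\Phi_j(\tilde x)\big)+o_*(1),
 \label{eq:bracket}
\end{equation}
and the expected modulus of the error is negligible as well.

\stmt{Lemma 6} \textit{There is a random variable $B_T$, not depending on
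$x$, such that for each $\tau$}
\begin{equation}
 \Phi_T(x)=x+B_T+N_T(x)+o_*(1).
 \label{eq:mart}
\end{equation}

\pf{Proof} Integrate Eq.~(\ref{eq:phase}) and sum Eq.~(\ref{eq:step}) with
$r=0$. The terms with $U$ telescope. By Eq.~(\ref{eq:equi}), the
contributions of $\eps^2Y_0$ and $\eps^2h$ tend to constants, uniformly in
the initial phase. We put these constants into $B_T$, together with
$\omega T+\eps\int_0^T\hat Z_0\cdot\xi\,dt$. Uniformly in the initial phase
$y$, this gives
\begin{equation}
 \Phi_T(y)=y+B_T+N_T(y)+e_T(y)+o_*(1),
 \label{eq:mart0}
\end{equation}
where
\[
 e_T(y)=\eps\int_0^T\big[(Z-\hat Z_0-Z_L)(\Phi_ty)\cdot\xi(t)
 +Z_L(\Phi_ty)\cdot(\xi(t)-\eta(t))\big]dt .
\]
Fix $0<\delta<1$. Let the superscripts $+$ and $-$ denote averages over
$y\in[x,x+\delta]$ and $y\in[x-\delta,x]$. Lemma 1 applies to these averages
with $\mathcal E\le C\log(2\pi/\delta)$. The quantities $e_T^\pm$ are
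therefore negligible, because $\|Z-\hat Z_0-Z_L\|_*\to0$ and
$\eps\,\E\|\xi-\eta\|_{L^2(0,T)}\le\sqrt\tau\,\|\xi(0)-\eta\|_{L^2(\PP)}$.

We remove the averaging by monotonicity. The flow preserves order, so
$\Phi_T^-\le\Phi_T(x)\le\Phi_T^+$, and the gap $g_T=\Phi_T^+-\Phi_T^-$ lies in
$[0,2\pi]$. By Eq.~(\ref{eq:mart0}), $g_T-\delta-(N_T^+-N_T^-)$ is negligible.
By Eq.~(\ref{eq:bracket}), its second moment is at most
$C(1+\tau c(0))+o_*(1)$. Its expectation is therefore negligible too, and
\[
 \E g_T=\delta+o_*(1).
\]
This holds for every $\tau$, and hence, by bounded convergence, on average
over the earlier times. For $0\le\psi\le2\pi$ we have
$c(0)-c(\psi)\le\Gamma\psi^2\le2\pi\Gamma\psi$. Jensen's inequality and
Eq.~(\ref{eq:bracket}) then give
\[
 \E|N_T^+-N_T(x)|^2\le4\pi\Gamma\eps^2\sum_{j<T}\E g_j+o_*(1)
 =4\pi\Gamma\tau\delta+o_*(1).
\]
In the $+$ average of Eq.~(\ref{eq:mart0}) we may thus replace $\Phi_T^+$ by
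$\Phi_T(x)$ and $N_T^+$ by $N_T(x)$. The error has expected modulus at most
$C(\delta+\sqrt{\Gamma\tau\delta})+o_*(1)$, and $\delta$ is arbitrary. \done

\pf{Proof of Theorem 2} First let the oscillators start on the invariant
graph. Choose $L=L(\eps)\to\infty$ so slowly that $\eps\sup|m|\to0$ and the
errors in Eqs.~(\ref{eq:bracket}) and (\ref{eq:mart}) tend to zero in
measure. We require this at the prescribed times, at rational times, and
jointly in $\tau$ on bounded intervals. Every sequence $\eps\to0$ has a
subsequence along which these errors tend to zero in probability for almost
every fixed $\omega$.

For such an $\omega$, the processes $y_a=x_a+N_T(x_a)$ are martingales with
uniformly vanishing jumps. Their quadratic covariations differ from
$\int_0^\tau c(y_a-y_b)\,d\tau'$ by a quantity that tends to zero in
probability. By monotonicity and polarization, this holds locally uniformly
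in $\tau$. Since $\Gamma<\infty$, the function $c$ is $C^2$, and the limiting
martingale problem is well posed. These are the hypotheses of the diffusion
approximation theorem \cite{ek}, so $y$ converges in law to the stated
diffusion. The term $B_T$ cancels in phase differences. The same argument
allows nonrandom initial phases that converge as $\eps\to0$.

Now take any initial state in $\mathcal U$, with phase $x$. By (b), the phase
velocities of the solution and its companion differ by
$O(\eps e^{-\kappa t})$. Their phases therefore differ by $O(\eps)$ at all
times. The companion lies between the solutions on the graph that start at
$x\pm C\eps$, and the difference of these two tends to zero by the case
already proved. \done

To prove Theorem 1 we return to infinite times. The next lemma is a standard
consequence of order preservation.

\stmt{Lemma 7} \textit{Suppose that no ergodic invariant measure has zero
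exponent. Then there are an integer $n\ge1$ and invariant random sets
$\mathcal A$ and $\mathcal B$ of $n$ points each, which alternate around the
circle. Almost surely, every solution starting between consecutive points of
$\mathcal B$ converges exponentially to the solution through the point of
$\mathcal A$ between them. The exponents at the points of $\mathcal A$ and
$\mathcal B$ are exponents of ergodic invariant measures. They are negative
on $\mathcal A$ and positive on $\mathcal B$.}

\pf{Proof} Fix an ergodic invariant measure and use it as a new probability
space. Measure the phase from the marked solution, so that the flow acts on
$[0,2\pi]$ and fixes the endpoints. Call a random point of this interval
\textit{stationary} if the flow carries it to its own time shift. By
ergodicity, two stationary points are almost surely equal or almost surely
strictly ordered. Distinct ones cannot be asymptotic in either time
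direction, because their distance is a positive stationary process.

Each stationary point induces an ergodic invariant measure, so its exponent
is nonzero. Since $v''$ is bounded, a random arc around it shrinks
exponentially: forward in time if the exponent is negative, and backward if
it is positive. There is thus no strictly monotone sequence of stationary
points, for its limit would be stationary and would be asymptotic to a member
of the sequence with positive probability. Hence there are only finitely many
stationary points.

Let $a<b$ be consecutive ones, and suppose that $a$ has a negative exponent.
The supremum of the points of $[a,b]$ that are forward asymptotic to $a$ is
stationary and exceeds $a$, so it equals $b$. Thus all of $(a,b)$ converges
to $a$, and $b$ cannot have a negative exponent. Reversing space and time
covers the other cases. The signs therefore alternate, and we obtain
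$\mathcal A$ and $\mathcal B$. They do not depend on the marked solution,
since $\mathcal B$ is the set of phases with a positive forward exponent, and
$\mathcal A$ is the corresponding set for reversed time. \done

\pf{Proof of Theorem 1} We work on the set where $\Gamma>0$. By Lemma 5,
outside a set of vanishing measure, Lemma 7 applies and the exponents on
$\mathcal A$ satisfy Eq.~(\ref{eq:main}). Property (b) transfers these
conclusions to the tube. The exceptional hypersurfaces consist of the states
whose companions start in $\mathcal B$. Only the bound $n\le q$ remains.

Let $\mu$ be the invariant measure under which the phase $b$ is uniform on
$\mathcal B$. Let $[a,a+\ell]$ be the arc between consecutive points of
$\mathcal A$ that contains $b$. This arc is uniform among the $n$ such arcs,
so
\begin{equation}
 \int\ell\,d\mu=2\pi/n .
 \label{eq:mean}
\end{equation}
By Lemma 4, applied to the uniform measure on $\mathcal A$, the set
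$\mathcal A$ is $\F_0$-measurable.

We first show that $\ell$ is usually close to a multiple of $2\pi/q$. Lemma 6
applies to both ends of a uniformly chosen arc, and the length of its image
stays in $[0,2\pi]$. Hence the martingale $\Delta=N_T(a+\ell)-N_T(a)$ satisfies
$\PP(|\Delta|>7)=o_*(1)$. By stationarity and Eq.~(\ref{eq:bracket}),
\[
 \E\Delta^2=2\tau\int[c(0)-c(\ell)]\,d\mu+o_*(1).
\]
For fixed $L$ the function $m$ is bounded, so Eq.~(\ref{eq:equi}) holds in
mean square for $Y=m^2$. Burkholder's inequality then gives
$\E\Delta^4\le C\tau^2c(0)^2+o_*(1)$. By the Cauchy--Schwarz inequality,
$\E\Delta^2\le49+o_*(1)$. Since $\tau$ is arbitrary,
\begin{equation}
 \int[c(0)-c(\ell)]\,d\mu\to0\quad\mbox{in measure as }\eps\to0 .
 \label{eq:lattice}
\end{equation}
The integrand is continuous and nonnegative, and it vanishes only at the
multiples of $2\pi/q$.

We next show that $\ell$ is rarely close to zero. Choose $\delta_L>0$, with
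$\delta_L\to0$, so that $\delta_L\sup|m'|\sup|m''|\to0$. Let $w$ be continuous,
with $1_{[0,\delta_L]}\le w\le1_{[0,2\delta_L]}$ on $[0,2\pi]$. Use in
Eq.~(\ref{eq:dv}) the function
\[
 \Theta(b)=m'(b)-w(\ell)\,m'(a).
\]
This is allowed because $a$ and $\ell$ are determined by $b$ and $\F_0$. The
integral of the second term against $\mu$ is the expectation of an average
over the $\F_0$-measurable set $\mathcal A$, so it vanishes. By
Eq.~(\ref{eq:lam}),
\[
 \eps^{-1}\int\Theta\,d\mu=\eps^{-2}\lambda(\mu)+\Gamma+o_*(1).
\]
By the choice of $\delta_L$, the difference between $\Theta^2$ and
$(1-w(\ell))^2m'(b)^2$ tends uniformly to zero as $L\to\infty$. Equations
(\ref{eq:coeff}) and (\ref{eq:equi}) therefore give
\[
 \frac12\int\E_0[\Theta^2]\,d\mu=\Gamma\int(1-w(\ell))^2d\mu+o_*(1).
\]
Lemma 4 gives $I(\mu)\le\lambda(\mu)$. The exponent thus cancels in
Eq.~(\ref{eq:dv}), which becomes
$\Gamma\le\Gamma\int(1-w(\ell))^2d\mu+o_*(1)$. Since $\Gamma>0$, we conclude
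that $\mu(\ell\le\delta_L)=o_*(1)$.

For each fixed $L$, Eq.~(\ref{eq:lattice}) shows that
$\mu(\delta_L<\ell<2\pi/q-\delta_L)$ tends to zero in measure. Together with
Eq.~(\ref{eq:mean}), this gives $2\pi/n\ge2\pi/q-o_*(1)$. As $n$ and $q$ are
integers, the set of frequencies with $n>q$ has vanishing measure. \done

Two examples show how the result is used. Consider first the Stuart--Landau
oscillator
\[
 \dot A=[1+i(\omega+s)]A-(1+is)|A|^2A+\eps\xi(t),
\]
with fixed real $s$ and a real input. Its phase is $\arg A-s\log|A|$, so
$Z=-\sin\phi-s\cos\phi$ and $\Gamma=(1+s^2)S(\omega)/4$. Let the input be any
bounded stationary ergodic process that satisfies (A) and differs from its
predictable part. Then almost all states near the cycle synchronize in phase,
at all but a vanishing fraction of the frequencies in $\Lambda$.

The second example is the Schr\"odinger equation
$-\ddot u+\eps\xi(t)u=(\omega^2/4)u$. Twice its Pr\"ufer angle obeys
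Eq.~(\ref{eq:phase}) with $h=0$ and $Z=-(2/\omega)(1-\cos\phi)$. The exponent
of every ergodic invariant measure is $\pm2\gamma$, where $\gamma$ is the
Lyapunov exponent of the linear equation. The proof of Lemma 5 used only
Eq.~(\ref{eq:phase}), so we obtain the following statement.

\stmt{Corollary} \textit{For every bounded stationary ergodic potential
satisfying} (A), \textit{$\eps^{-2}\gamma\to S(\omega)/(2\omega^2)$ as
$\eps\to0$, locally in measure on $\omega>0$.}
\medskip

This is the weak-disorder formula of localization theory \cite{pf}. To our
knowledge it has not been proved before without a rate of mixing.

The results have limits. An exceptional set cannot be avoided in Lemma 5. A
sinusoidal input satisfies (A) with $\Gamma=0$, yet its main Arnold tongue has
width of order $\eps$ and contains exponents of order $\eps$. We have proved
convergence in measure, not at almost every fixed frequency, and we give no
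rate for the size of the exceptional set. For $q>1$ we obtain only an upper
bound on the number of clusters. Boundedness of the input is used to keep the
oscillator near its cycle and in Lemma 1, so Gaussian inputs themselves are
not covered. Smoothness excludes the integrate-and-fire model discussed in
Ref.~\cite{tt}. Finally, we do not know what happens when (A) fails, that is,
when the predictable part has an absolutely continuous spectral component.

Two earlier lines of work are close to our method. The first is the theorem
of Peligrad and Wu \cite{pw} that the Fourier transforms of a regular
stationary sequence are asymptotically Gaussian at almost every frequency. It
concerns the first term of the perturbation series for Eq.~(\ref{eq:phase}),
and Theorem 2 is a nonlinear counterpart. The higher terms cannot simply be
bounded one at a time by the $L^2$ norm of the input, since such bounds fail
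even for linear equations \cite{mtt}. The second is the spectral theory of
linear equations, where a trace formula controls $L^2$ potentials \cite{dk},
and where Kotani's theorem gives a positive exponent at almost every energy
for nondeterministic potentials \cite{kotani}. Those arguments use
analyticity in the energy. Lemma 1 is a real-variable substitute for the trace
formula, which tolerates a nonlinear phase sensitivity and the amplitude
correction $h$. Its starting point, Eq.~(\ref{eq:wronski}), is an analogue of
the Wronskian identity at two energies. In stationary form, that equation is
related to the formula of Duarte, Gorodetski and Kleptsyn for increments of
the rotation number \cite{dgk}.

In conclusion, at typical frequencies the synchronization of smooth limit
cycles by a weak bounded input does not depend on how quickly the input
forgets its past. Under condition (A), the spectral density of the input at
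the harmonics of the oscillator determines the leading order of the Lyapunov
exponent and the diffusion of phase differences. When the excited harmonics
have greatest common divisor one, almost all states near the cycle merge into
one trajectory.

\begin{thebibliography}{99}

\bibitem{mainen}
Z. F. Mainen and T. J. Sejnowski, Science {\bf 268}, 1503 (1995).

\bibitem{grenfell}
B. T. Grenfell et al., Nature {\bf 394}, 674 (1998).

\bibitem{uchida}
A. Uchida, R. McAllister, and R. Roy, Phys. Rev. Lett. {\bf 93}, 244102
(2004).

\bibitem{pikovsky}
A. S. Pikovsky, in {\em Nonlinear and Turbulent Processes in Physics}, edited
by R. Z. Sagdeev (Harwood, 1984), p.~1601.

\bibitem{tt}
J. Teramae and D. Tanaka, Phys. Rev. Lett. {\bf 93}, 204103 (2004).

\bibitem{gp}
D. S. Goldobin and A. S. Pikovsky, Physica A {\bf 351}, 126 (2005).

\bibitem{nak}
H. Nakao, K. Arai, and Y. Kawamura, Phys. Rev. Lett. {\bf 98}, 184101 (2007).

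\bibitem{nagai}
K. Nagai, H. Nakao, and Y. Tsubo, Phys. Rev. E {\bf 71}, 036217 (2005).

\bibitem{gtne}
D. S. Goldobin, J. Teramae, H. Nakao, and G. B. Ermentrout, Phys. Rev. Lett.
{\bf 105}, 154101 (2010); for a review see H. Nakao, Contemp. Phys. {\bf 57},
188 (2016), arXiv:1704.03293.

\bibitem{iid}
Y. Le Jan, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 23}, 111 (1987);
V. A. Kleptsyn and M. B. Nalskii, Funct. Anal. Appl. {\bf 38}, 267 (2004);
D. Malicet, Commun. Math. Phys. {\bf 356}, 1083 (2017).

\bibitem{fbm}
A. Blessing and M. Ghani Varzaneh, {\em Synchronization by noise for
stochastic differential equations driven by fractional Brownian motion},
arXiv:2603.12774.

\bibitem{khas}
R. Z. Khasminskii, Theory Probab. Appl. {\bf 11}, 390 (1966);
G. C. Papanicolaou and W. Kohler, Commun. Pure Appl. Math. {\bf 27}, 641
(1974).

\bibitem{pf}
L. Arnold, G. Papanicolaou, and V. Wihstutz, SIAM J. Appl. Math. {\bf 46},
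427 (1986); L. Pastur and A. Figotin, {\em Spectra of Random and
Almost-Periodic Operators} (Springer, 1992); V. Chulaevsky and T. Spencer,
Commun. Math. Phys. {\bf 168}, 455 (1995); J. Bourgain and W. Schlag, Commun.
Math. Phys. {\bf 215}, 143 (2000).

\bibitem{rozanov}
Yu. A. Rozanov, {\em Stationary Random Processes} (Holden-Day, 1967).

\bibitem{nhim}
J. K. Hale, Ann. of Math. {\bf 73}, 496 (1961); M. W. Hirsch, C. C. Pugh, and
M. Shub, {\em Invariant Manifolds} (Springer, 1977); J. Li, K. Lu, and
P. W. Bates, Trans. Amer. Math. Soc. {\bf 365}, 5933 (2013); Discrete Contin.
Dyn. Syst. {\bf 34}, 3639 (2014).

\bibitem{lm}
P. L. Duren, {\em Univalent Functions} (Springer, 1983), Chap.~5.

\bibitem{pommerenke}
Ch. Pommerenke, Arch. Math. {\bf 11}, 270 (1960).

\bibitem{pw}
M. I. Gordin, Soviet Math. Dokl. {\bf 10}, 1174 (1969); M. Peligrad and
W. B. Wu, Ann. Probab. {\bf 38}, 2009 (2010).

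\bibitem{garnett}
J. B. Garnett, {\em Bounded Analytic Functions} (Academic Press, 1981),
Chaps.~I and III.

\bibitem{entropy}
F. Ledrappier, in {\em Lyapunov Exponents}, Lecture Notes in Math. {\bf 1186}
(Springer, 1986), p.~56; P. H. Baxendale, Probab. Theory Relat. Fields
{\bf 81}, 521 (1989); H. Crauel, Stochastic Process. Appl. {\bf 45}, 13
(1993); A. Avila and M. Viana, Invent. Math. {\bf 181}, 115 (2010).

\bibitem{ek}
S. N. Ethier and T. G. Kurtz, {\em Markov Processes: Characterization and
Convergence} (Wiley, 1986), Chap.~7, Theorem 4.1.

\bibitem{mtt}
C. Muscalu, T. Tao, and C. Thiele, Math. Res. Lett. {\bf 10}, 237 (2003).

\bibitem{dk}
P. Deift and R. Killip, Commun. Math. Phys. {\bf 203}, 341 (1999).

\bibitem{kotani}
S. Kotani, in {\em Stochastic Analysis}, edited by K. It\^o (North-Holland,
1984), p.~225.

\bibitem{dgk}
P. Duarte, A. Gorodetski, and V. Kleptsyn, {\em The fibered rotation number},
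arXiv:2512.00195.

\end{thebibliography}
\end{document}
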